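# The Sample Threshold of Network Lasso on Every Graph, to Within Half a Sample per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many data points each node of a network needs for generalized total variation (GTV) minimization to learn clustered linear models. We consider the Euclidean penalty (network Lasso) and Gaussian features. Nodes may hold far fewer data points than the model dimension $d$, or none. Our main conceptual contribution is a deterministic flow problem that decides whether the method succeeds. Its value is the maximal energy of an electrical network in which the local sample sizes, divided by $d$, are the root probabilities of a random spanning forest. Our main analytic contribution is a pair of matching bounds for every weighted graph on $n$ nodes and every allocation of data, provided that $d\gg\log n$. They locate the transition between failure and exact recovery up to factors $1+o(1)$ and half a data point per node. Both ends of this window are optimal. We obtain closed forms for stochastic block models and for two-cluster chains. On such chains, the threshold is at most $(2+\pi)/4$ times that of an oracle that knows the clusters.

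## I. Introduction

Phones, clinics and sensors often hold far fewer data points than their local models have parameters. GTV minimization [1] compensates by coupling the local models along the edges of an empirical graph. With the Euclidean norm as penalty, it is the network Lasso [2].

An oracle that knows the clusters can learn a $d$-dimensional linear model from $d$ noise-free data points per cluster. Network Lasso sees only the graph, and some edges join different clusters. How much more data does it need, and at which nodes?

SarcheshmehPour, Tian, Zhang and Jung [1] single out this data-poor regime as their focus. They prove a sufficient condition for pooling by constructing vector-valued flows. However, their condition requires essentially the whole boundary weight of a cluster to be smaller than the degree of one node. In their high-dimensional block model experiment these quantities are about $100$ and $50$, and the method still succeeds.

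This paper determines where the transition lies. The idea is that a node can absorb flow only along its few feature vectors. To cancel a given vector, it must emit a much longer vector in a nearly new direction, which other nodes must then absorb. We model this by giving each node a private commodity.

### A. Related Work

Sufficient conditions for the accuracy or clustering of network Lasso appear in [1], [3], [4], [5]. The rates in [6] assume well-conditioned local losses, and hence at least $d$ data points per node. Sparse models on trees are treated in [7]. None of these works provides a matching necessary condition on the sample sizes.

The closest precise analysis is by Schnoor, Tiomoko and Jung [8]. They derive the limiting test error of least-squares GTV minimization with a quadratic penalty. Their number of nodes is fixed, and the local sample sizes grow proportionally to $d$.

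Sharp transitions for convex recovery are known for a single dense Gaussian matrix [9], [10]. Federated data instead produce a block-diagonal matrix. Gordon's inequality [11] has been applied to several blocks in [12], [13], and we use the same pair of Gaussian processes. The min-max theorem of [13] loses a factor $2^k$ in probability for $k$ blocks. Moreover, the auxiliary variables of a block with one row do not concentrate. We overcome both obstacles by routing these fluctuations through the graph.

We also borrow three ideas. These are the reduction of congestion to reweighted electrical flows [14], norm preservation under random projection [15], and the tracking of an inverse matrix under successive rank-one updates [16]. Our equation (9) is of the self-consistent type familiar from random matrix theory.

### B. Contribution

- We introduce a deterministic quantity $T(\rho)$ and express it through flows and through electrical networks (Propositions 3 and 4).
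- We prove that $T(\rho)=1$ is the boundary between success and failure on every graph (Theorem 5). On one side, recovery is exact and stable under noise. On the other side, no choice of regularization parameter or loss helps.
- We compute the threshold for the graph families used in the synthetic experiments of [1]. We also show that the half-sample window cannot be narrowed uniformly over graphs.

### C. Outline

Section II introduces the model. Section III develops the deterministic problem. Section IV states the main result, and Section V evaluates it on examples. The longer proofs are in the supplementary material.

### D. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Each edge $e$ has endpoints $e_+,e_-$, and $(Dh)_e=h_{e_+}-h_{e_-}$. Let $\mu(m)$ be the expected norm of a standard Gaussian vector in $\mathbb R^m$, with $\mu(0)=0$. By [17] and Jensen's inequality,
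$$m-\tfrac12\le\mu(m)^2\le m .$$

## II. Problem Formulation

The empirical graph $\mathcal G=(\mathcal V,\mathcal E)$ is a simple undirected graph with $n\ge2$ nodes and edge weights $A_e>0$.

### A. Networked Linear Models

Node $i$ holds $m_i\ge0$ data points, with features $X_i\in\mathbb R^{m_i\times d}$ and labels
$$y_i=X_i\bar w_i+\xi_i. \tag{1}$$
Its local loss is $L_i(v)=\|y_i-X_iv\|^2/m_i$, or zero if $m_i=0$. We abbreviate $\mu_i=\mu(m_i)$.

**Assumption 1 (Gaussian Features).** The entries of all $X_i$ are independent standard Gaussians. The graph, the sample sizes and the true parameters $\bar w$ are deterministic.

### B. Clustering Assumption

The *clusters* are the connected components that remain after deleting all edges $\{i,j\}$ with $\bar w_i\ne\bar w_j$. For a cluster $\mathcal C$ with internal edges $\mathcal E_{\mathcal C}$, put
$$\mathrm{TV}_{\mathcal C}(h)=\sum_{e\in\mathcal E_{\mathcal C}}A_e\|(Dh)_e\|.$$
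The deleted edges place on node $i\in\mathcal C$ the *demand*
$$b_i=\sum_{j\notin\mathcal C:\ \{i,j\}\in\mathcal E}A_{\{i,j\}}\frac{\bar w_j-\bar w_i}{\|\bar w_j-\bar w_i\|}. \tag{2}$$
We write $\langle b,h\rangle_{\mathcal C}=\sum_{i\in\mathcal C}\langle b_i,h_i\rangle$, and drop the subscript when the cluster is fixed.

**Assumption 2 (Identifiable Clusters).** Every cluster satisfies $\sum_{i\in\mathcal C}m_i\ge d$.

The oracle needs this as well. For model (1), it is the cluster-wise strong convexity assumed in [1].

## III. Generalized Total Variation Minimization

### A. The Primal Problem

Let $\|w\|_{\rm GTV}=\sum_{e\in\mathcal E}A_e\|(Dw)_e\|$. Network Lasso computes
$$\widehat w\in\arg\min_w\ \sum_iL_i(w_i)+\lambda\|w\|_{\rm GTV},\qquad\lambda>0. \tag{3}$$
Its noise-free form is
$$\min_w\ \|w\|_{\rm GTV}\quad\text{subject to}\quad X_iw_i=X_i\bar w_i\ \text{ for all } i. \tag{4}$$
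*Exact recovery* means that $\bar w$ is the unique solution of (4). Let $\tau_{\mathcal C}$ be the least $t\ge0$ such that
$$\langle b,h\rangle_{\mathcal C}\le t\,\mathrm{TV}_{\mathcal C}(h)\quad\text{whenever } X_ih_i=0\text{ for all }i\in\mathcal C. \tag{5}$$
We set $\tau_{\mathcal C}=\infty$ if there is no such $t$.

**Lemma 1.**

(a) If $\tau_{\mathcal C}<1$ for all clusters, exact recovery holds almost surely.

(b) If $\tau_{\mathcal C}>1$ for some cluster, exact recovery fails. Moreover, some neighbourhood of $\bar w$ contains no solution of (3). This neighbourhood works for all labels, all $\lambda>0$, and all real-valued losses that depend on $w_i$ only through $X_iw_i$.

*Proof.* Convexity of the boundary terms gives
$$\|\bar w+h\|_{\rm GTV}\ge\|\bar w\|_{\rm GTV}+\sum_{\mathcal C}\big(\mathrm{TV}_{\mathcal C}(h)-\langle b,h\rangle_{\mathcal C}\big). \tag{6}$$
In case (a), any solution $\bar w+h$ of (4) therefore has $h$ constant on each cluster. The pooled features of a cluster have rank $d$ almost surely, so $h=0$.

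In case (b), choose $h$ supported on $\mathcal C$ with $X_ih_i=0$ and $\langle b,h\rangle>\mathrm{TV}_{\mathcal C}(h)$. The losses are constant along $h$. At any $w$ near $\bar w$, the derivative of the GTV along $h$ is at most $\mathrm{TV}_{\mathcal C}(h)-\langle b(w),h\rangle$, where $b(w)$ is (2) evaluated at $w$. By continuity this is negative. ∎

Part (b) does not use Assumption 2. If that assumption fails for a cluster with $\sum_ib_i\ne0$, a constant $h$ shows that $\tau_{\mathcal C}=\infty$ almost surely.

### B. The Lifted Problem and Its Dual

Fix a cluster. We enlarge the parameter space to $\mathbb H=\mathbb R^d\times\mathbb R^{\mathcal C}$ and regard $b_i$ as an element of the first factor. The unit vector $\mathbf e_i$ of the second factor is the *private direction* of node $i$.

**Definition 2 (Lifted Congestion).** Let $\rho\in[0,\infty)^{\mathcal C}$. A map $h:\mathcal C\to\mathbb H$ is *admissible* if
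$$\langle\mathbf e_i,h_i\rangle\ge\sqrt{\rho_i}\,\|h_i\|\quad\text{for all }i\in\mathcal C. \tag{7}$$
The lifted congestion $T_{\mathcal C}(\rho)$ is the least $t\ge0$ with $\langle b,h\rangle\le t\,\mathrm{TV}_{\mathcal C}(h)$ for all admissible $h$. It is $\infty$ if there is no such $t$.

Thus $T_{\mathcal C}(\rho)$ is the value of a second-order cone program, and it is nonincreasing in each $\rho_i$.

**Proposition 3.** Suppose that no $\rho_i$ equals one, and let $0\le t<\infty$. Then $T_{\mathcal C}(\rho)\le t$ if and only if there are $a_i\ge0$ and $u_e,z_i\in\mathbb H$ with
$$(D^Tu)_i+z_i=b_i+\sqrt d\,a_i\mathbf e_i,\qquad\|u_e\|\le tA_e,\qquad\|z_i\|\le a_i\sqrt{d\rho_i} \tag{8}$$
for all $i\in\mathcal C$ and $e\in\mathcal E_{\mathcal C}$. Here $D$ is restricted to $\mathcal E_{\mathcal C}$.

*Proof.* Consider the cone $\{z-a\mathbf e_i:a\ge0,\ \|z\|\le a\sqrt{\rho_i}\}$. For $\rho_i<1$ it is generated by a compact ball that avoids the origin. For $\rho_i>1$ it is all of $\mathbb H$. It is therefore closed, and its polar is given by (7).

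The demands for which (8) is feasible form the sum of the product of these cones and the compact set $\{D^Tu:\|u_e\|\le tA_e\}$. This sum is closed and convex. Its support function is $t\,\mathrm{TV}_{\mathcal C}(h)$ for admissible $h$ and $\infty$ otherwise. The claim follows by separation. ∎

### C. Interpretations

*Private Commodities.* In (8), node $i$ obtains the capacity to absorb $z_i$ by injecting its own commodity. The less data it has, the more it must inject.

*Electrical Networks.* Let $|\mathcal C|\ge2$ and $\sum_i\rho_i>1$. For a strictly positive probability vector $\pi$ on $\mathcal E_{\mathcal C}$, give edge $e$ the conductance $A_e^2/\pi_e$. Ground the nodes in $P=\{i:\rho_i\ge1\}$. Let $\Lambda_\pi$ be the principal submatrix of the Laplacian indexed by $U=\mathcal C\setminus P$. Connect each $i\in U$ to the ground by a conductance $\gamma_i\ge0$, chosen so that
$$\gamma_iG_{ii}=\rho_i\quad(i\in U),\qquad\text{where } G=(\Lambda_\pi+\operatorname{diag}\gamma)^{-1}. \tag{9}$$
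Injecting the currents $b_i$ dissipates the energy $\Phi(\pi)=\sum_{i,j\in U}G_{ij}\langle b_i,b_j\rangle$.

**Proposition 4.** Equation (9) has exactly one solution. The function $\Phi$ is concave, and
$$T_{\mathcal C}(\rho)^2=\sup_\pi\Phi(\pi). \tag{10}$$

*Proof.* See Supplement D. ∎

*Random Forests.* Suppose that $P=\emptyset$. Draw a rooted spanning forest of the cluster with probability proportional to the product of its edge conductances and its root conductances $\gamma_i$. By the matrix-forest theorem, node $i$ is a root with probability $\gamma_iG_{ii}$ (see [18]). For $\rho_i=m_i/d$, the cluster thus holds $d$ data points per expected tree. The oracle corresponds to a single tree.

## IV. When Does It Work?

The random quantity $\tau_{\mathcal C}$ lies between two values of the lifted congestion.

**Theorem 5.** Let Assumptions 1 and 2 hold, and let $0<\varepsilon<1$. Put
$$\rho_i^+=(1+\varepsilon)\frac{m_i}{d},\qquad\rho_i^-=(1-\varepsilon)\frac{\mu_i^2}{d}\ \ge\ (1-\varepsilon)\frac{m_i-1/2}{d}.$$
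With probability at least $1-8n^2d\exp(-\varepsilon^4d/6144)$, every cluster satisfies
$$(1-\varepsilon)\,T_{\mathcal C}(\rho^+)\ \le\ \tau_{\mathcal C}\ \le\ (1+\varepsilon)\,T_{\mathcal C}(\rho^-). \tag{11}$$
The same holds for arbitrary deterministic demands $b_i\in\mathbb R^d$.

*Proof.* See Supplements A and B. ∎

The probability bound does not depend on edge weights, degrees or spectral gaps. If $d/\log n\to\infty$, we may let $\varepsilon\to0$. If the smallest nonzero $m_i$ also diverges, however slowly, both $\rho_i^\pm$ equal $(1+o(1))m_i/d$.

**Corollary 6.** The following statements hold with the probability in Theorem 5.

- If $(1-\varepsilon)\max_{\mathcal C}T_{\mathcal C}(\rho^+)>1$, network Lasso fails in the sense of Lemma 1(b).
- If $t:=(1+\varepsilon)\max_{\mathcal C}T_{\mathcal C}(\rho^-)<1$, exact recovery holds. Moreover, there are deterministic weights $a_i\ge0$, obtained from (8), such that for every noise vector and every $\lambda>0$ the error $\Delta=\widehat w-\bar w$ satisfies
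$$(1-t)\sum_{\mathcal C}\mathrm{TV}_{\mathcal C}(\Delta)+\frac\varepsilon4\sum_ia_i\mu_i\|\Delta_i\|\le\frac{(2\nu+\lambda\bar a)^2}{4\lambda}. \tag{12}$$
Here $\nu^2=\sum_{i:m_i>0}\|\xi_i\|^2/m_i$ and $\bar a^2=\sum_im_ia_i^2$. For fixed features and $\lambda=\nu$, we have $\|\Delta\|=O(\nu)$.

*Proof.* See Supplement C. ∎

Suppose, for example, that all $m_i$ are equal, all $a_i$ are equal and positive, and $\nu^2=n\sigma^2$. For $\lambda=2\nu/\bar a$, the bound (12) gives an average error of at most $12\sigma/\varepsilon$, whatever $d$ and $n$ are.

## V. Examples

Asymptotic statements in this section assume $d/\log n\to\infty$ and hold with probability tending to one. The number $\eta\in(0,1)$ is fixed. The proofs are in Supplement E.

### A. Well-Connected Clusters

Let $\omega$ be the weight of a minimum cut of a cluster with at least two nodes. Let $\beta=\sum_i\|b_i\|$, which is at most its boundary weight.

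**Corollary 7.** If $\kappa=\sum_i\rho_i>1$, then
$$T_{\mathcal C}(\rho)^2\le\frac{\beta^2}{\omega^2}\,\frac{\kappa}{\kappa-1}. \tag{13}$$

For fixed $\beta/\omega<1$, a total of $\sum_i\mu_i^2\ge(1+\eta)d/(1-\beta^2/\omega^2)$ per cluster therefore suffices, wherever the data are placed.

### B. Symmetric Clusters and the Stochastic Block Model

**Corollary 8.** Let the cluster be vertex- and edge-transitive, with $N$ nodes, unit weights, degree $k$ and Laplacian eigenvalues $\ell_1,\dots,\ell_N$. Let all demands be equal, with norm $\theta k>0$. Let $\rho_i=\rho\in(1/N,1)$. Then $T_{\mathcal C}(\rho)<1$ if and only if
$$N\rho>\sum_{j=1}^N\frac{2\theta^2}{2\theta^2+\ell_j/k}. \tag{14}$$

The zero eigenvalue contributes the oracle's $d$ data points. The other terms are the cost of not knowing the cluster.

Now consider two blocks of $N\to\infty$ nodes with distinct parameters, and $m$ data points per node. Unit-weight edges are drawn independently of each other and of the features. The edge probability is $p_{\rm in}$ within blocks and $p_{\rm out}$ between them.

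**Corollary 9.** Suppose that $Np_{\rm in}/\log N\to\infty$, that $N^2p_{\rm out}\to\infty$, and that $\theta=p_{\rm out}/p_{\rm in}$ is bounded. Put
$$m^*=d\,\frac{1/N+2\theta^2}{1+2\theta^2}. \tag{15}$$
Exact recovery holds if $m-\frac12\ge(1+\eta)m^*$, and fails if $m\le(1-\eta)m^*$.

Recovery with $m<d$ is thus possible even when $p_{\rm out}>p_{\rm in}$. The experiment in [1] uses $N=d=100$, $\theta=0.02$ and $m=10$. Formula (15) gives $m^*\approx1.08$ there, although our constants do not cover so small a dimension.

### C. Chain Graph

Let two paths with unit weights and distinct parameters be joined end to end by an edge of fixed weight $\beta\in(0,1)$. Define
$$f(x)=\frac12\Big(\arcsin x-\frac{x}{1+\sqrt{1-x^2}}\Big),\qquad\kappa^*=1+f(\beta^2). \tag{16}$$

**Corollary 10.** Exact recovery holds for every allocation with $\sum_i\mu_i^2\ge(1+\eta)\kappa^*d$ in both clusters. It fails if one cluster has $\sum_im_i\le(1-\eta)\kappa^*d$ and $\max_im_i=o(d)$.

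As $\beta$ increases from $0$ to $1$, the factor $\kappa^*$ increases from $1$ to $(2+\pi)/4\approx1.285$.

### D. Star Graph and the Half Sample

**Proposition 11.** Fix $m\ge1$. Theorem 5 becomes false if $\mu(m)^2$ in $\rho^-$ is replaced by a larger constant. It also becomes false if $m$ in $\rho^+$ is replaced by a smaller constant. Star-shaped clusters are counterexamples in both cases.

## VI. Conclusion

A single deterministic flow problem locates the recovery threshold of network Lasso on every weighted graph. It accounts for the boundary edges, the internal connectivity of the clusters and the placement of the data.

Three questions remain open. For bounded $m_i$, the position of the threshold within the half-sample window depends on the graph, and we do not determine it in general. Under noise we prove stability, but not an exact risk formula. Finally, the proof of the upper bound relies on isotropic Gaussian features.

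## Supplementary Material

We use three standard facts.

**(F1)** (Gordon [11].) Let $Y,Y'$ be centred Gaussian processes on a finite set $I\times J$. Suppose that $\mathbb EY_{ij}Y_{kl}\ge\mathbb EY'_{ij}Y'_{kl}$ for all indices, with equality when $i=k$. Then, for all real numbers $t_i$,
$$\mathbb P\big(\max_jY_{ij}\ge t_i\text{ for all }i\big)\ge\mathbb P\big(\max_jY'_{ij}\ge t_i\text{ for all }i\big).$$

**(F2)** (Gaussian concentration [19].) A $1$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb P(F>\mathbb EF+r)\le e^{-r^2/2}$ for $r>0$.

**(F3)** (Quadratic forms.) Let $x$ be standard Gaussian and let $S\succeq0$ be nonzero. For $r>0$ and $0\le\vartheta\|S\|\le1/4$,
$$\mathbb P\big(x^TSx<(1-r)\operatorname{tr}S\big)\le e^{-r^2\operatorname{tr}S/(4\|S\|)},\qquad\log\mathbb Ee^{\vartheta x^TSx}\le\vartheta(1+2\vartheta\|S\|)\operatorname{tr}S.$$
The first bound follows from [20, Lemma 1]. The second follows by diagonalizing $S$ and using $-\frac12\log(1-2y)\le y+2y^2$ on $[0,1/4]$.

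In Supplements A and B we fix one cluster with $N$ nodes. Summing the two failure probabilities over all clusters gives Theorem 5.

### A. Proof of Theorem 5: Upper Bound

We may assume that $T:=T_{\mathcal C}(\rho^-)$ is finite. We show that there are deterministic $a_i\ge0$ such that, with probability at least $1-5N^2e^{-\varepsilon^2d/288}$, every $h:\mathcal C\to\mathbb R^d$ satisfies
$$\langle b,h\rangle+\frac\varepsilon4\sum_ia_i\mu_i\|h_i\|\le(1+\varepsilon)T\,\mathrm{TV}_{\mathcal C}(h)+\sum_ia_i\|X_ih_i\|. \tag{17}$$
Restricting to $X_ih_i=0$ then gives the upper bound in (11).

*Step 1: A deterministic flow.* Choose $c\in[\sqrt{1-\varepsilon},1-\varepsilon/2]$ such that no $\rho_i:=c^2\mu_i^2/d$ equals one. By monotonicity and Proposition 3, there is a solution of (8) with
$$\|u_e\|\le TA_e,\qquad\|z_i\|\le(1-\varepsilon/2)a_i\mu_i.$$
If $m_i=0$, then $z_i=0$. Deleting the coordinate $\mathbf e_i$ from all vectors lets us take $a_i=0$ at such nodes. Define
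$$H(h)=\sum_e\|u_e\|\,\|(Dh)_e\|+\sum_i\|z_i\|\,\|h_i\|.$$
Let $\mathcal Q$ be the collection of all $u_e$ and $z_i$. It has at most $N^2$ members. Put $\delta=\varepsilon/12$.

*Step 2: Projecting the flow.* Let $g_j\in\mathbb R^d$ be independent standard Gaussian vectors. For $q=(v,f)\in\mathbb H$, define
$$Jq=v-d^{-1/2}\sum_jf_jg_j.$$
We have $\mathbb E\|Jq\|^2=\|q\|^2$, and $\|Jq\|$ is a $\|q\|/\sqrt d$-Lipschitz function of $g$. By (F2), $\|Jq\|\le(1+\delta)\|q\|$ for all $q\in\mathcal Q$, except with probability $N^2e^{-\delta^2d/2}$.

Apply $J$ to the conservation law in (8), pair it with $h_i$, and sum over $i$. This gives
$$\langle b,h\rangle-\sum_ia_i\langle g_i,h_i\rangle\le(1+\delta)H(h)\quad\text{for all }h. \tag{18}$$

*Step 3: Routing scalar fluctuations.* Let the $\psi_j$ be centred $1$-Lipschitz functions of independent standard Gaussian vectors. Define $J_\psi q=d^{-1/2}\sum_jf_j\psi_j$. This is centred and $\|q\|/\sqrt d$-Lipschitz. By (F2), $|J_\psi q|\le\delta\|q\|$ for all $q\in\mathcal Q$, except with probability $2N^2e^{-\delta^2d/2}$.

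Apply $J_\psi$ to the conservation law, multiply by $\|h_i\|$, and sum over $i$. Since $\big|\|h_{e_+}\|-\|h_{e_-}\|\big|\le\|(Dh)_e\|$, we obtain
$$\sum_ia_i\psi_i\|h_i\|\le\delta H(h)\quad\text{for all }h. \tag{19}$$
No individual $\psi_i$ has to be small. This is what allows nodes with a single data point.

*Step 4: Comparison.* For nodes with $m_i\ge1$, take further independent standard Gaussians $\chi_i\in\mathbb R^{m_i}$ and $\zeta_i\in\mathbb R$. For unit vectors $\alpha_i\in\mathbb R^{m_i}$, let
$$Y_{h,\alpha}=\sum_ia_i\big(\alpha_i^TX_ih_i+\zeta_i\|h_i\|\big),\qquad Y'_{h,\alpha}=\sum_ia_i\big(\langle g_i,h_i\rangle+\|h_i\|\langle\chi_i,\alpha_i\rangle\big).$$
The covariance of $Y$ minus that of $Y'$ is
$$\sum_ia_i^2\big(1-\langle\alpha_i,\alpha_i'\rangle\big)\big(\|h_i\|\|h_i'\|-\langle h_i,h_i'\rangle\big).$$
This is nonnegative and vanishes for $h=h'$.

Combine (18) with (19) for $\psi_i=\mu_i-\|\chi_i\|$. Except with probability $3N^2e^{-\delta^2d/2}$, every $h$ satisfies
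$$\max_\alpha Y'_{h,\alpha}\ge\Psi(h):=\langle b,h\rangle+\sum_ia_i\mu_i\|h_i\|-(1+2\delta)H(h).$$

The function $\Psi$ is deterministic and continuous. Apply (F1) on finite index sets with thresholds $\Psi(h)-r$, where $r>0$. Let the sets of $\alpha$ increase to a dense set. Then let $r\downarrow0$, and finally let the sets of $h$ increase to a dense set. With at least the same probability, we obtain
$$\sum_ia_i\big(\|X_ih_i\|+\zeta_i\|h_i\|\big)\ge\Psi(h)\quad\text{for all }h.$$

Now use (19) with $\psi_i=\zeta_i$. Except with total probability $5N^2e^{-\delta^2d/2}$,
$$\langle b,h\rangle+\sum_ia_i\mu_i\|h_i\|\le(1+\varepsilon/4)H(h)+\sum_ia_i\|X_ih_i\|\quad\text{for all }h.$$
The bounds of Step 1 and $(1+\varepsilon/4)(1-\varepsilon/2)\le1-\varepsilon/4$ yield (17). ∎

### B. Proof of Theorem 5: Lower Bound

We show that the lower bound fails with probability at most $3Nd\,e^{-\varepsilon^4d/6144}$. We may assume $\varepsilon^2d\ge192$, since otherwise this number exceeds one.

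Let $\rho=\rho^+$, so that $\sum_i\rho_i>1$. If $N=1$, then $T_{\mathcal C}(\rho)=0$. Otherwise $T_{\mathcal C}(\rho)$ is finite by (13), whose proof uses only Proposition 4. We may assume that it is positive. Choose a deterministic $\pi$ with
$$\Phi(\pi)\ge(1-\varepsilon/8)\,T_{\mathcal C}(\rho)^2,$$
and take $U,\gamma,G$ from (9). We work in $(\mathbb R^d)^U$, setting $h_i=0$ on $P$. Let $E_i$ be the inclusion of the $i$-th copy of $\mathbb R^d$.

The plan is to exchange the ground conductances for the actual constraints, one data point at a time. We will see that the energy hardly decreases.

*Step 1: The exchange.* List the feature vectors at nodes in $U$ as $x_1,\dots,x_M$, where $M\le Nd$. Let $i(s)$ be the node holding $x_s$, and put
$$c_s=\frac{1+\varepsilon/2}{d\,G_{i(s)i(s)}},\qquad K_s=G^{-1}\otimes I-\sum_{r\le s}c_rE_{i(r)}E_{i(r)}^T.$$
By (9), the $c_s$ belonging to node $i$ sum to $\gamma_i(1+\varepsilon/2)/(1+\varepsilon)\le(1-\varepsilon/4)\gamma_i$. Hence
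$$K_s\succeq\Lambda_\pi\otimes I\qquad\text{and}\qquad K_s\succeq\tfrac\varepsilon4\,G^{-1}\otimes I. \tag{20}$$

Let $\mathcal N_s=\{h:\langle x_r,h_{i(r)}\rangle=0\text{ for }r\le s\}$. For $K\succ0$ and a subspace $\mathcal N$ with basis matrix $V$, write $R(K,\mathcal N)=V(V^TKV)^{-1}V^T$. Define
$$R_s=R(K_s,\mathcal N_s),\qquad\widetilde R_s=R(K_s,\mathcal N_{s-1}).$$
Then $R_0=G\otimes I$ and $R_{s-1}\preceq\widetilde R_s\preceq(4/\varepsilon)R_0$. The matrix $\widetilde R_s$ depends only on $x_1,\dots,x_{s-1}$.

Fix $s$, and abbreviate $i=i(s)$, $c=c_s$, $x=x_s$ and $\widetilde R=\widetilde R_s$. The matrix $S=E_i^T\widetilde RE_i$ satisfies
$$\|S\|\le\frac{4G_{ii}}\varepsilon,\qquad c\|S\|\le\frac6{\varepsilon d}\le\frac\varepsilon{32}. \tag{21}$$
Woodbury's identity gives
$$R_{s-1}=\widetilde R-\widetilde RE_i(c^{-1}I+S)^{-1}E_i^T\widetilde R.$$
If $x^TSx>0$, imposing the next constraint gives
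$$R_s=\widetilde R-\frac{\widetilde RE_ixx^TE_i^T\widetilde R}{x^TSx}.$$

*Step 2: The tracked quantities.* Let $Z$ range over the matrices $E_jE_j^T$ with $j\in U$ and the matrix $bb^T$, where $b$ is restricted to $U$. For each $Z$, put $\phi_s=\operatorname{tr}(ZR_s)$. Then $\phi_0>0$. With $W=E_i^T\widetilde RZ\widetilde RE_i\succeq0$, Step 1 gives
$$\phi_{s-1}-\phi_s\le\frac{x^TWx}{x^TSx}-\frac{c\operatorname{tr}W}{1+\varepsilon/32}. \tag{22}$$
Since $\widetilde RE_iE_i^T\widetilde R\preceq\|S\|\widetilde R$, we always have
$$c\operatorname{tr}W\le c\|S\|\operatorname{tr}(Z\widetilde R)\le\frac{24\phi_0}{\varepsilon^2d}. \tag{23}$$

Define
$$B_s=c\,x^TWx-(1+\varepsilon/16)\,c\operatorname{tr}W,\qquad\vartheta=\frac{\varepsilon^3d}{768\,\phi_0}.$$
By (23), $\vartheta\|cW\|\le\varepsilon/32$. By (F3), $\exp(\vartheta\sum_{r\le s}B_r)$ is therefore a supermartingale. The maximal inequality shows that
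$$\sum_{r\le s}B_r<\varepsilon\phi_0/8\quad\text{for all }s\text{ and all }Z, \tag{24}$$
except with probability $(N+1)e^{-\varepsilon^4d/6144}$.

*Step 3: The denominators.* Let $s^*$ be the first $s$ at which $\phi_s<(1-\varepsilon/8)\phi_0$ for some $Z$, with $s^*=\infty$ if there is none. The event $\{s^*\ge s\}$ depends only on $x_1,\dots,x_{s-1}$. On this event,
$$\operatorname{tr}S\ge\operatorname{tr}(E_i^TR_{s-1}E_i)\ge(1-\varepsilon/8)\,dG_{ii}.$$
By (21), $\operatorname{tr}S/\|S\|\ge7\varepsilon d/32$. Apply (F3) conditionally with $r=\varepsilon/8$, and take a union bound over $s$. Except with probability $Nd\,e^{-7\varepsilon^3d/8192}$, every step $s\le s^*$ satisfies
$$c\,x^TSx\ge(1+\varepsilon/2)(1-\varepsilon/8)^2\ge1+\varepsilon/8. \tag{25}$$

*Step 4: Conclusion.* Suppose that (24) and (25) hold. Since $(1+\varepsilon/16)(1+\varepsilon/32)\le1+\varepsilon/8$, inequality (22) gives
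$$(1+\varepsilon/8)(\phi_{s-1}-\phi_s)\le B_s\quad\text{for every step }s\le s^*.$$
If $s^*$ were finite, summing and using (24) would give $\phi_{s^*}>(1-\varepsilon/8)\phi_0$ for every $Z$. This is a contradiction. Hence
$$\phi:=b^TR_Mb\ge(1-\varepsilon/8)\Phi(\pi).$$

The map $h=R_Mb$ satisfies $X_ih_i=0$ throughout $\mathcal C$, and $\langle b,h\rangle=h^TK_Mh=\phi$. By Cauchy–Schwarz and (20),
$$\mathrm{TV}_{\mathcal C}(h)^2\le h^T(\Lambda_\pi\otimes I)h\le\phi.$$
Therefore $\tau_{\mathcal C}\ge\sqrt\phi\ge(1-\varepsilon/8)T_{\mathcal C}(\rho^+)$. The two failure probabilities sum to at most the claimed bound. ∎

### C. Proof of Corollary 6

The statements on failure and exact recovery follow from (11) and Lemma 1. For the noise bound, we work on the event that (17) holds in every cluster.

Put $R^2=\sum_{i:m_i>0}\|X_i\Delta_i\|^2/m_i$. Comparing the objective (3) at $\widehat w$ and at $\bar w$, and using (6), gives
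$$R^2+\lambda\sum_{\mathcal C}\big(\mathrm{TV}_{\mathcal C}(\Delta)-\langle b,\Delta\rangle_{\mathcal C}\big)\le2\nu R.$$
Let $\Xi$ be the left side of (12). Insert (17) and use $\sum_ia_i\|X_i\Delta_i\|\le\bar aR$ to obtain
$$R^2+\lambda\Xi\le(2\nu+\lambda\bar a)R.$$
This implies both (12) and $R\le2\nu+\lambda\bar a$. Finally, $R+\sum_{\mathcal C}\mathrm{TV}_{\mathcal C}(\Delta)$ is almost surely a norm in $\Delta$, by Assumption 2. It is $O(\nu)$ for $\lambda=\nu$. ∎

### D. Proof of Proposition 4

*Existence and uniqueness.* Let $S=\{i\in U:\rho_i>0\}$. Equation (9) forces $\gamma_i=0$ outside $S$. For $\gamma_i=e^{t_i}$ on $S$,
$$\det(\Lambda_\pi+\operatorname{diag}\gamma)=\sum_{R\subseteq S}\det\big((\Lambda_\pi)_{U\setminus R}\big)\,e^{\sum_{i\in R}t_i}.$$
The cluster is connected, so each coefficient is positive unless $P=R=\emptyset$.

If $P\ne\emptyset$, the exponent vectors have convex hull $[0,1]^S$. If $P=\emptyset$, then $|S|\ge2$ and their hull is $\{x\in[0,1]^S:\sum_ix_i\ge1\}$. In both cases $(\rho_i)_{i\in S}$ is an interior point. Hence
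$$\log\det(\Lambda_\pi+\operatorname{diag}\gamma)-\sum_{i\in S}\rho_it_i$$
is strictly convex and coercive in $t$. Its unique stationary point is the solution of (9).

*An energy inequality.* Put $K=G^{-1}$ and $Q_\pi(h)=\sum_eA_e^2\|(Dh)_e\|^2/\pi_e$. By Cauchy–Schwarz, $\inf_\pi Q_\pi(h)=\mathrm{TV}_{\mathcal C}(h)^2$. We claim that every admissible $h$ satisfies
$$\langle b,h\rangle^2\le\Phi(\pi)\,Q_\pi(h). \tag{26}$$

If $\rho_i>1$, then $h_i=0$. If $\rho_i=1$, then $h_i$ is a multiple of $\mathbf e_i$. Deleting that coordinate at all nodes preserves (7) and $\langle b,h\rangle$, and does not increase $Q_\pi$. We may thus assume that $h=0$ on $P$.

Let $h^0$ be the $\mathbb R^d$-valued part of $h$, and let $f_j\in\mathbb R^U$ be its coordinate along $\mathbf e_j$. Write $\|h^0\|_K^2=\sum_{i,j}K_{ij}\langle h_i^0,h_j^0\rangle$. Then
$$Q_\pi(h)+\sum_{j\in U}\gamma_j\|h_j\|^2=\|h^0\|_K^2+\sum_{j\in\mathcal C}f_j^TKf_j. \tag{27}$$
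For $j\in U$, Cauchy–Schwarz, (7) and (9) give
$$f_j^TKf_j\ge\frac{f_j(j)^2}{G_{jj}}\ge\gamma_j\|h_j\|^2. \tag{28}$$
Thus $\|h^0\|_K^2\le Q_\pi(h)$. Since $\langle b,h\rangle^2\le\Phi(\pi)\|h^0\|_K^2$, the claim follows. Taking the infimum of $Q_\pi(h)$ gives $T_{\mathcal C}(\rho)^2\le\sup_\pi\Phi(\pi)$.

*Equality.* Put $h_i^0=\sum_jG_{ij}b_j$, and consider the linear system
$$p_i=\|h_i^0\|^2+\sum_{j\in S}\frac{G_{ij}^2}{G_{jj}}\,\gamma_jp_j,\qquad i\in U.$$
In the variables $(\gamma_ip_i)_{i\in S}$, its coefficient matrix is nonnegative, with column sums
$$\sum_i\frac{\gamma_iG_{ij}^2}{G_{jj}}=1-\frac{(G\Lambda_\pi G)_{jj}}{G_{jj}}.$$
These sums are less than one. For $P\neq\emptyset$, this holds because $\Lambda_\pi\succ0$. For $P=\emptyset$, a sum equal to one would make the $j$-th column of $G$ constant. Then $KG=I$ would force $S=\{j\}$, which is impossible. The Neumann series therefore gives a solution $p\ge0$.

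Set $f_j(i)=\sqrt{\gamma_jp_j/G_{jj}}\;G_{ij}$ for $j\in S$, and let the other private coordinates vanish. Then $\|h_i\|^2=p_i$, and both (7) and (28) hold with equality. By (27),
$$Q_\pi(h)=\|h^0\|_K^2=\Phi(\pi)=\langle b,h\rangle.$$
As $\mathrm{TV}_{\mathcal C}(h)^2\le Q_\pi(h)$, we obtain $T_{\mathcal C}(\rho)^2\ge\Phi(\pi)$. This proves (10).

Together with (26), it also shows that $\Phi(\pi)$ is the maximum of $2\langle b,h\rangle-Q_\pi(h)$ over the convex set of admissible $h$. This expression is jointly concave in $(h,\pi)$, so $\Phi$ is concave. ∎

### E. Proofs for the Examples

**Corollary 7.** By the max-flow min-cut theorem, any two nodes are joined by a unit flow with $|u_e|\le A_e/\omega$. Any mixture of such flows has energy at most $\sum_e\pi_e/\omega^2=\omega^{-2}$.

The entry $G_{ii}$ is the resistance from $i$ to the ground. If $P\ne\emptyset$, Thomson's principle gives $G_{ii}\le\omega^{-2}$.

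Otherwise put $\bar\gamma=\sum_j\gamma_j$, and send the fraction $\gamma_j/\bar\gamma$ of the current through node $j$ to the ground. This gives $G_{ii}\le\omega^{-2}+1/\bar\gamma$. Multiplying by $\gamma_i$ and summing yields $\kappa\le1+\bar\gamma/\omega^2$. Hence $G_{ii}\le\omega^{-2}\kappa/(\kappa-1)$.

In both cases, $\Phi(\pi)\le\beta^2\max_iG_{ii}$ proves (13). ∎

**Corollary 8.** By concavity and symmetry, the uniform $\pi$ maximizes $\Phi$. Each edge then has conductance $Nk/2$. Write $\gamma_i=(Nk/2)\gamma$. Equations (9) and (10) become
$$N\rho=\sum_j\frac\gamma{\gamma+\ell_j},\qquad T_{\mathcal C}(\rho)^2=\frac{2\theta^2k}{\gamma}.$$
The sum is strictly increasing in $\gamma$, which gives (14). ∎

**Corollary 9.** If $Nm<d$, recovery fails by the remark after Lemma 1. Assume from now on that $Nm\ge d$.

By Chernoff's bound and a union bound, every cut of a block has $(1+o(1))$ times its expected weight, uniformly over cuts. Let $\mathrm{TV}_0$ refer to the complete graph on the block with weights $p_{\rm in}$. Then
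$$\mathrm{TV}_{\mathcal C}(h)=(1+o(1))\,\mathrm{TV}_0(h)\quad\text{uniformly in }h.$$
For scalar $h$ this follows by integrating over level sets. For vector-valued $h$ it follows by averaging over one-dimensional projections.

The demands in a block are multiples of one fixed unit vector. Their mean $\bar b$ has norm $(1+o(1))Np_{\rm out}$, and $\max_i\|b_i-\bar b\|=o(Np_{\rm in})$. If $\bar h$ is the mean of $h$, then
$$\sum_i\|h_i-\bar h\|\le\frac{2\,\mathrm{TV}_0(h)}{Np_{\rm in}}.$$
Replacing each $b_i$ by $\bar b$ therefore changes $\langle b,h\rangle$ by $o(1)\mathrm{TV}_0(h)$. Consequently $\tau_{\mathcal C}=(1+o(1))\tau_0+o(1)$, where $\tau_0$ belongs to the complete graph with equal demands of norm $Np_{\rm out}$.

For that graph and $1/N<\rho<1$, the preceding proof gives
$$T(\rho)^2=\frac N{N-1}\cdot\frac{2\theta^2(1-\rho)}{\rho-1/N}.$$
For $\rho\ge1$ we have $T(\rho)=0$. The second factor equals one at $\rho^*=m^*/d$. At $\rho=c\rho^*$, it is at most $1/c$ if $c>1$, and at least $1/c$ if $c<1$. Theorem 5 and Lemma 1 complete the proof. ∎

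**Corollary 10.** Number the nodes of a cluster starting from the boundary, so that $\Phi(\pi)=\beta^2G_{11}$. We prove two claims for $x\in(0,1)$.

(a) If $\sum_i\rho_i\ge1+f(x)$, then $T(\rho)^2\le\beta^2/x$.

(b) If $\max_i\rho_i\to0$ and $\sum_i\rho_i\to\kappa\in[1,1+f(x))$, then $\liminf T(\rho)^2\ge\beta^2/x$.

The corollary then follows from Theorem 5 and Lemma 1. We take $x$ slightly above $\beta^2$ in (a) and slightly below $\beta^2$ in (b), passing to subsequences if necessary. The case $\sum_im_i<d$ is covered by the remark after Lemma 1.

*Proof of (a).* The path has total resistance $\sum_e\pi_e=1$. If $P\ne\emptyset$, this already gives $\Phi(\pi)\le\beta^2$.

Otherwise view the path as a wire $[0,1]$ with unit resistance per length, and with node $1$ at $0$. Let $y_-(s)$ and $y_+(s)$ be the conductances from $s$ to the ground through the left and right parts of the wire. The resistance to the ground is $r=1/(y_-+y_+)$.

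Between nodes, $y_\pm'=\pm y_\pm^2$. Hence
$$r'=r(y_--y_+)\in[-1,1],\qquad r''=-\frac{1-r'^2}{2r}.$$
At node $i$, the slope $r'$ jumps by $2\gamma_ir=2\rho_i$. It starts at $-1$ before the first node and ends at $1$ after the last. Therefore
$$\sum_i\rho_i=1+\int_0^1\frac{1-r'^2}{4r}\,ds. \tag{29}$$

Suppose that $r(0)>1/x$. Then $v=(1-s)/r$ stays in $[0,1)$. The derivative $f'(v)=1/(2+2\sqrt{1-v^2})$ satisfies $f'-v^2f'^2=1/4$. It follows that
$$-\frac{d}{ds}f(v)=\frac{f'(v)(1+vr')}r=\frac{1-r'^2}{4r}+\frac{\big(r'/2+vf'(v)\big)^2}{r}. \tag{30}$$
Integrating and using (29) gives $\sum_i\rho_i\le1+f(1/r(0))<1+f(x)$. This contradiction proves (a).

*Proof of (b).* Choose $c>1/2$ with $c+1/(4c)=1/x$, and put
$$r_*(s)=c+\frac{(1-s)^2}{4c}.$$
For this profile the square in (30) vanishes. Let $\varrho$ be the measure on $[0,1]$ with density $r_*''/2+(1-r_*'^2)/(4r_*)$, an atom $(1+r_*'(0))/2$ at $0$, and an atom $1/2$ at $1$. It is positive, and by (30) its mass is $\kappa_x:=1+f(x)$.

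Put $d\gamma=d\varrho/r_*$. The functions $y_\pm=(1\mp r_*')/(2r_*)$ satisfy
$$\mp\,dy_\pm=d\gamma-y_\pm^2\,ds,\qquad y_-(0^-)=y_+(1^+)=0.$$
These are the equations for the two conductances of a wire with ground conductance measure $\gamma$. That wire therefore has resistance profile $r_*$.

Since $\max_i\rho_i\to0$, we can place the nodes at points $0=s_1<\dots<s_N=1$ near the quantiles of $\varrho$, so that $\sum_i\rho_i\delta_{s_i}\to(\kappa/\kappa_x)\varrho$ weakly. The spacings define $\pi$. Set
$$\gamma_i=\frac{\kappa_x}{\kappa}\,\frac{\rho_i}{r_*(s_i)}.$$
Then $\sum_i\gamma_i\delta_{s_i}\to\gamma$ weakly. For any such wire, Dirichlet's principle gives
$$\frac1{r(s)}=\min_{\varphi(s)=1}\Big(\int_0^1\varphi'^2+\int\varphi^2\,d\gamma\Big).$$
The minimizers have bounded energy, by comparison with $\varphi\equiv1$. They are thus uniformly bounded and equicontinuous, so $r\to r_*$ uniformly.

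Eventually, the numbers $\rho_i'=\gamma_ir(s_i)$ satisfy $\rho_i\le\rho_i'<1$ and $\sum_i\rho_i'>1$. Monotonicity and Proposition 4 give
$$T(\rho)^2\ge T(\rho')^2\ge\beta^2r(0)\to\beta^2/x.\qquad∎$$

**Proposition 11.** Consider a star with $N$ leaves and unit weights. Each leaf holds $m$ data points. The centre holds no data and carries the only demand, a unit vector $v$.

Let the leaves have $\rho_i=\rho\in(1/N,1)$. By symmetry and concavity, the uniform $\pi$ is optimal. With $q=\gamma/(N+\gamma)$, equation (9) reads $\rho=q+(1-q)/N$, and the energy is $1/(N^2q)$. Hence
$$T(\rho)^2=\frac{N-1}{N^2(N\rho-1)}.$$

First take $N=d^2\to\infty$. For any constant $c>0$, we have $T(c/d)=(1+o(1))\sqrt{d/c}\,/N$. Let $\Pi_i$ project onto the row space of $X_i$. In (5), take $h=v$ at the centre and $h_i=v-\Pi_iv$ at the leaves. The variables $\|\Pi_iv\|$ are independent, with mean $\mu(m)/\mu(d)$ and second moment $m/d$. By Chebyshev's inequality, with probability tending to one,
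$$\tau\ge\frac1{\sum_i\|\Pi_iv\|}=(1+o(1))\frac{\sqrt d}{N\mu(m)}.$$
For small fixed $\varepsilon$, this contradicts the upper bound in (11) with any $c>\mu(m)^2$ in place of $\mu(m)^2$.

Next take $N=\lceil d/m\rceil$. The pooled features have rank $d$, so $\tau$ is finite almost surely. Replace $m$ in $\rho^+$ by a constant $c<m$. Then $\kappa=\sum_i\rho_i<1$ for small $\varepsilon$ and large $d$. The constant map
$$h_i=\sqrt{1-\kappa}\,v+\sum_j\sqrt{\rho_j}\,\mathbf e_j$$
is admissible, has zero variation, and satisfies $\langle b,h\rangle>0$. Thus $T=\infty$, which contradicts the lower bound in (11). ∎
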